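# Size Bounds for Relaxations as Strong as the LS\* Hierarchy of Lovász and Schrijver

Claude

*Autonomous unpublished manuscript*

## Abstract

The $LS_*$ hierarchy strengthens the Lovász–Schrijver procedure by allowing any two derived inequalities to be multiplied. Worah showed that $r$ rounds of it are dominated by a linear program of size $n^{O(2^r)}$, and asked whether one can do better on restricted classes of polytopes. We show that for the triangle inequality relaxation of MAX-CUT on $n+1$ vertices, no linear or semidefinite formulation avoids the exponent $2^r$.

Consider a relaxation that contains all cuts and is at least as tight as $r$ rounds of $LS_*$. If it is a linear program and $k=3\cdot2^r\le n$, it has at least $2^{-k}\binom nk$ inequalities, and $2^k\binom nk$ suffice. If it is a semidefinite program and $r\ge1$, it has size at least $\big(n/(2^r\log n)^{O(1)}\big)^{2^{r-1}}$, and $(n+1)^{2^{r+1}}$ suffices. In particular, matching $\log_2 n$ rounds requires linear programs of size $2^{\Omega(n)}$ and semidefinite programs of size $2^{n^{\Omega(1)}}$. The bounds are unconditional and assume no symmetry.

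## 1 Introduction

Lift and project hierarchies are useful because their early levels are small. For an explicitly given linear program of size polynomial in $n$, round $r$ of the Lovász–Schrijver ($LS$, $LS_+$), Sherali–Adams ($SA$) or Lasserre hierarchy has a formulation of size $n^{O(r)}$.

Lovász and Schrijver [14] also defined the operator $N(K,K)$, which multiplies two arbitrary valid inequalities of $K$. Iterating it gives the system $LS_*$ of Grigoriev, Hirsch and Pasechnik [9]. The intermediate polytopes may now have exponentially many facets, so the usual count of constraints fails.

Worah [18, Observation 3.1] got around this by passing to a tighter relaxation. His static hierarchy $SA_*$ multiplies initial constraints only, and $2^r-1$ rounds of it imply $r$ rounds of $LS_*$. This simulation gives a linear program of size $n^{O(2^r)}$ and underlies the $LS_*$ rank lower bounds of [18]. The first open problem there asks for a more efficient way to optimize, even over restricted classes of polytopes. Since the simulation is free to tighten the relaxation, the natural question is the following: *how small can a linear or semidefinite program be if it lies between the integer hull and $r$ rounds of $LS_*$?*

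Rank lower bounds, such as those of [9, 18] and the polynomial bounds of Göös and Pitassi [7], do not answer this question. They show that $LS_*$ is weak on certain instances, whereas we need to show that it is strong.

There is also a large literature on the size of formulations. For linear programs see [2, 5, 6, 10, 12]. For semidefinite programs, Lee, Raghavendra and Steurer [13] proved the first superpolynomial bounds, and Kothari and Lin [11] and Pelleriti and Pokutta [16] recently proved nearly exponential and exponential ones. These results concern relaxations that capture or approximate the integer optimum. They apply to our question only when their hard inequalities have small $LS_*$ rank. A valid inequality on $t$ vertices has rank at most $t$, so for fixed $r$ the results of [13] directly give $n^{\Omega(r)}$. We are not aware of a better earlier bound.

**Results and Techniques:** Let $\mathrm{CUT}$ be the convex hull of the cuts of the complete graph on $n+1$ vertices, where $n\ge3$. Let $\mathrm{MET}_r$ be the result of $r$ rounds of $LS_*$ on the triangle inequalities, which is the MAX-CUT relaxation studied in [18, Section 6]. Say that a set $Q$ *dominates $r$ rounds* if $\mathrm{CUT}\subseteq Q\subseteq\mathrm{MET}_r$. The table shows the least size of such a $Q$ for fixed $r\geq1$.

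| | Lower bound from [13] | Lower bound (this paper) | Upper bound |
|---|---|---|---|
| Linear programs | $n^{\Omega(r)}$ | $\Omega(n^{3\cdot2^r})$ | $O(n^{3\cdot2^r})$ [18] |
| Semidefinite programs | $n^{\Omega(r)}$ | $n^{2^{r-1}}/\mathrm{polylog}\,n$ | $O(n^{2^{r+1}})$ |

Both lower bounds also allow $r$ to grow with $n$.

**Theorem 5.2.** *Let $r\ge0$ and $k=\min\{n,3\cdot2^r\}$. Every linear formulation of a set that dominates $r$ rounds has size at least $\sum_{j=1}^k2^{-j}\binom nj$.*

Thus for fixed $r$, Worah's linear program has optimal size up to a constant factor. His count of $2^r-1$ rounds cannot be lowered even by one (Corollary 5.3).

**Theorem 6.3.** *There is an absolute constant $C$ such that, for $r\ge1$, every semidefinite formulation of a set that dominates $r$ rounds has size at least*
$$\left(\frac{n}{(2^r\log n)^C}\right)^{2^{r-1}}.$$

Hence the least size is $n^{\Theta(2^r)}$ for large $n$ and $1\le r\le(\log n)/(4C)$. For all larger $r$ it is at least $2^{n^{\Omega(1)}}$. Both theorems extend, with $n$ halved, to relaxations that only match the $LS_*$ value on graphs with nonnegative weights (Theorem 7.1). These are bounds on formulations. We do not prove running time bounds for other kinds of algorithms.

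The proofs start from the doubling argument that [18, Theorem 4.2] uses for the pigeonhole principle. We show that it works without any axioms beyond the triangle inequalities, once the axioms it needs are added to the derived inequality as a penalty term. For linear programs this puts the unique disjointness pattern inside logarithmically many rounds.

That pattern alone is easy for semidefinite programs, so a second construction is needed. It encodes the implication
$$Z_a\le1\ \text{ for all }a,\qquad Z_aZ_b=0\ \text{ for all }a\ne b\qquad\Longrightarrow\qquad\sum_aZ_a\le1,$$
where each $Z_a$ takes many integer values. Each equation $Z_aZ_b=0$ is certified by a bijection, which hides from low degree polynomials which factor vanishes. The resulting degree bound is then lifted to all semidefinite programs, following the strategy of [13].

Section 2 gives definitions. Section 3 describes the inequalities of $\mathrm{MET}_r$ and proves the upper bounds on size. Section 4 derives the hard inequalities. Sections 5 and 6 prove the lower bounds, and Section 7 treats nonnegative weights. We close with open problems. The lifting lemma is proved in the appendix.

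## 2 Preliminaries and definitions

We write $\log$ for the binary logarithm and $|y|$ for the Hamming weight of $y$. The degree of a function on a Boolean cube is the degree of its multilinear polynomial. We write $\|g\|_1$ for the sum of the absolute values of the coefficients of that polynomial. A *quadratic* is a function of degree at most two. The unmarked norm is the Euclidean norm on vectors and the Frobenius norm on matrices.

**Definition 2.1** ([14]). Let $K\subseteq[0,1]^E$ be a polytope. A point $\bar x$ lies in $N_*(K)$ if there is a linear functional $\Lambda$ on the polynomials of degree at most two such that

1. $\Lambda(1)=1$ and $\Lambda(x_e)=\Lambda(x_e^2)=\bar x_e$ for all $e\in E$;
2. $\Lambda(pq)\ge0$ for all affine functions $p,q$ that are nonnegative on $K$.

The set $N_*(K)$ is a polytope contained in $K$, and it contains the 0-1 points of $K$. Suppose it is nonempty. By Farkas' lemma, an affine function is nonnegative on it exactly when it is a sum of such products $pq$ plus a linear combination of the polynomials $x_e^2-x_e$. This is one round of $LS_*$.

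**Definition 2.2.** Let $E$ be the set of pairs from $\{0,1,\dots,n\}$. The *metric polytope* $\mathrm{MET}_0\subseteq[0,1]^E$ is defined by
$$x_{ik}+x_{jk}-x_{ij}\ge0,\qquad 2-x_{ij}-x_{ik}-x_{jk}\ge0$$
for all distinct $i,j,k$. Put $\mathrm{MET}_{r+1}=N_*(\mathrm{MET}_r)$.

We encode a cut by $s\in\{0,1\}^n$, with $s_0=0$, and write $x(s)_{ij}=s_i\oplus s_j$. The functions $1-2x(s)_{ij}$ are precisely the characters of degree one and two. Therefore $p\mapsto p(x(s))$ is a bijection between affine functions on $\mathbb R^E$ and quadratics on $\{0,1\}^n$.

**Definition 2.3.** $\mathcal C_r$ is the cone of quadratics whose affine functions are nonnegative on $\mathrm{MET}_r$.

A *linear formulation* of $Q$ is a polyhedron with $Q$ as an affine image, and its size is the number of inequalities. A *semidefinite formulation* uses one linear matrix inequality instead, and its size is the order of the matrix. Equations are free.

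The *nonnegative rank* of a matrix $M$ is the least number of nonnegative rank one matrices that sum to $M$. Its *psd rank* is the least order of real positive semidefinite matrices with $M_{ij}=\operatorname{tr}(A_iB_j)$. We use the factorization theorem in the following form.

**Lemma 2.4** ([19, 8, 3]). *Suppose $Q\supseteq\mathrm{CUT}$ has a linear (respectively semidefinite) formulation of size $R$. Let $p_1,\dots,p_t$ be affine functions that are nonnegative on $Q$. Then the matrix $(p_i(x(s)))_{i,s}$ has nonnegative (respectively psd) rank at most $R+1$.*

## 3 The $LS_*$ hierarchy on the metric polytope

### 3.1 Derived inequalities

The rules of $LS_*$ know only the identities $x_e^2=x_e$. We first check that on the metric polytope every other quadratic identity between cuts is available at no cost in rank.

**Lemma 3.1.**

1. *$\mathcal C_0$ is generated by the nonnegative quadratics that depend on at most three variables. It is already generated by the $\{0,1\}$-valued ones among them.*
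2. *A quadratic lies in $\mathcal C_{r+1}$ if and only if, as a function on $\{0,1\}^n$, it is a sum of products $gg'$ with $g,g'\in\mathcal C_r$.*

*Proof.* After scaling, each defining inequality of $\mathrm{MET}_0$ gives a $\{0,1\}$-valued quadratic in at most three variables. Conversely, a nonnegative quadratic in $s_i,s_j,s_k$ is a valid inequality for the cuts on $\{0,i,j,k\}$. On four vertices the triangle inequalities describe the convex hull of the cuts [1]. This proves part 1.

The "only if" direction of part 2 is Farkas' lemma. For the converse, let $\Lambda$ witness a point of $\mathrm{MET}_{r+1}$. It suffices to show that $\Lambda$ vanishes on every polynomial of degree at most two that vanishes on all cuts.

Put $\xi_{ij}=1-2x_{ij}$, so that $\Lambda(\xi_{ij}^2)=1$. Let $i\ne j$ and $k,l\notin\{i,j\}$, where $k=l$ is allowed. The functions
$$T_\pm=(1+\xi_{ij})\pm(\xi_{ik}+\xi_{jk}),\qquad T'_\pm=(1-\xi_{ij})\pm(\xi_{il}-\xi_{jl})$$
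are triangle inequalities. The four products of a $T$ with a $T'$ have nonnegative $\Lambda$-value and sum to $4(1-\xi_{ij}^2)$. So each has value zero. Hence $\Lambda(uv)=0$ whenever
$$u\in\{1+\xi_{ij},\ \xi_{ik}+\xi_{jk}\},\qquad v\in\{1-\xi_{ij},\ \xi_{il}-\xi_{jl}\}.$$

Take $k=l$, and put $\alpha=\Lambda(\xi_{ij}\xi_{ik}-\xi_{jk})$ and $\alpha'=\Lambda(\xi_{ij}\xi_{jk}-\xi_{ik})$. The product $(1+\xi_{ij})(\xi_{ik}-\xi_{jk})$ gives $\alpha=\alpha'$, and $(\xi_{ik}+\xi_{jk})(1-\xi_{ij})$ gives $\alpha=-\alpha'$. Thus $\Lambda(\xi_{ij}\xi_{ik})=\Lambda(\xi_{jk})$ for all distinct $i,j,k$. For $k\ne l$, the product $(\xi_{ik}+\xi_{jk})(\xi_{il}-\xi_{jl})$ now gives $\Lambda(\xi_{ik}\xi_{jl})=\Lambda(\xi_{il}\xi_{jk})$.

So the value of $\Lambda$ on a monomial in $\xi$ of degree at most two depends only on the set of vertices that occur in it an odd number of times. On cuts, distinct such sets give linearly independent characters. The claim follows. □

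Lemma 3.1 describes $\mathcal C_r$ over any set of Boolean variables, and we use the notation in that generality. It has two immediate consequences.

* By induction, $\mathcal C_r$ is closed under substituting literals $s_i$ or $1-s_i$ for variables.
* If $g$ is a quadratic and $\|g\|_1\le\lambda$, then $\lambda-g\in\mathcal C_0$.

### 3.2 Algorithmic aspects

The linear half of the next statement is the simulation of [18, Observation 3.1 and Lemma 6.4].

**Observation 3.2.** *Let $k=\min\{n,3\cdot2^r\}$. There are sets that dominate $r$ rounds and have, respectively, a linear formulation of size $2^k\binom nk$ and a semidefinite formulation of size at most $(n+1)^{2^{r+1}}$.*

*Proof.* By Lemma 3.1, each member of $\mathcal C_r$ is a nonnegative combination of products of $2^r$ quadratics, each $\{0,1\}$-valued and in at most three variables. Such a product is a sum of conjunctions of $k$ literals. It is also its own square and has degree at most $2^{r+1}$.

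Consider the linear functionals $\Lambda$ on functions on the cube with $\Lambda(1)=1$, and project each to $(\Lambda(x(s)_e))_{e\in E}$. For the linear program, require $\Lambda$ to be nonnegative on the conjunctions of $k$ literals. For the semidefinite program, require it to be nonnegative on squares of functions of degree at most $2^{r+1}$. In both cases the projection contains all cuts and satisfies every inequality of $\mathcal C_r$. □

## 4 Upper bounds on $LS_*$ rank

The following lemma is the doubling argument with a penalty term $P$ in place of axioms.

**Lemma 4.1.** *Let $Z_1,\dots,Z_L$ have degree at most one and let $P$ be a quadratic. For $I\subseteq[L]$ put $c_I=1-\sum_{a\in I}Z_a$. Assume that*

1. *$P-\sum_{\{a,b\}\in F}Z_aZ_b\in\mathcal C_0$ for every set $F$ of pairs of distinct indices, including $F=\emptyset$;*
2. *$[L]$ is partitioned into $2^r$ possibly empty groups $I$, each with $c_I+P\in\mathcal C_0$.*

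*If $\beta\ge\max\{\|P\|_1,\ 1+\sum_a\|Z_a\|_1\}$, then $c_{[L]}+(4\beta)^{2^r-1}P\in\mathcal C_r$.*

*Proof.* Put $\lambda_j=(4\beta)^{2^j-1}$, so that $\lambda_0=1$ and $\lambda_{j+1}=4\beta\lambda_j^2$. We show by induction that $c_I+\lambda_jP\in\mathcal C_j$ whenever $I$ is a union of $2^j$ groups. The case $j=0$ is assumption 2.

Let $I,I'$ be disjoint unions of $2^j$ groups each, and put $g=c_I+c_{I'}+\lambda_jP$. Expanding gives
$$
\begin{aligned}
c_{I\cup I'}+\lambda_{j+1}P={}&(c_I+\lambda_jP)(c_{I'}+\lambda_jP)\\
&+\Big(P-\sum_{a\in I,\,b\in I'}Z_aZ_b\Big)+P\cdot(\lambda_{j+1}-1-\lambda_jg).
\end{aligned}
$$
The first term is a product of two members of $\mathcal C_j$, and the second lies in $\mathcal C_0$. Since $\|1+\lambda_jg\|_1\le1+3\beta\lambda_j^2\le\lambda_{j+1}$, the third is a product of two members of $\mathcal C_0$. The left side is a quadratic, so it lies in $\mathcal C_{j+1}$ by Lemma 3.1. □

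Our first family of inequalities will be hard for linear programs.

**Lemma 4.2.** *For each $S\subseteq[n]$ with $|S|\le3\cdot2^r$ there is $f_S\in\mathcal C_r$ such that $f_S(s)=1$ when $\sum_{i\in S}s_i=0$, and $f_S(s)=0$ when $\sum_{i\in S}s_i=1$.*

*Proof.* Apply Lemma 4.1 to the functions $s_i$ for $i\in S$, with $P=\sum_{\{i,j\}\subseteq S}s_is_j$ and groups of size at most three. Assumption 1 is clear. Assumption 2 holds because $1-t+\binom t2\ge0$ for $t\in\{0,1,2,3\}$. The penalty vanishes when $\sum_{i\in S}s_i\le1$. □

We now construct the inequality that will be hard for semidefinite programs. Fix $r\ge1$ and put
$$L=2^{r+1},\qquad K=256L^5,\qquad N=K^2+2K,\qquad W=2K-1.$$
Take blocks of variables $y^1,\dots,y^L\in\{0,1\}^K$, and let
$$Z_a=1-|y^a|,\qquad c(y)=1-\sum_aZ_a.$$

For each pair $a<b$, form a list $u_1,\dots,u_N$ of *tokens*. These are the $K^2$ products $y^a_iy^b_j$ and the $2K$ literals $1-y^a_i$ and $1-y^b_j$. Then
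$$\sum_iu_i-W=Z_aZ_b.\tag{4.1}$$
So $Z_aZ_b=0$ exactly when there is a bijection between $[W]$ and the tokens that equal one.

To encode such a bijection, introduce for this pair new Boolean variables $p_{ij},\rho_{ij}$ for $i\in[N]$, $j\in[W]$, and $\kappa_{ij}$ for $i\in[N-1]$, $j\in[W]$. Set $\rho_{i0}=0$, $\kappa_{0j}=0$ and $\kappa_{Nj}=1$. The variables $\rho$ and $\kappa$ are meant to be the partial row and column sums of the matrix $p$. The *errors* of the pair are the functions
$$\rho_{ij}-\rho_{i,j-1}-p_{ij},\qquad\kappa_{i-1,j}+p_{ij}-\kappa_{ij},\qquad u_i-\rho_{iW}.$$
Each error depends on at most three variables. Their sum telescopes to $\sum_iu_i-W$, which is $Z_aZ_b$ by (4.1).

Give each error $e$ a penalty $\pi_e$ as follows.

* If $e$ has degree one, let $\pi_e=e^2$.
* Otherwise $e$ has the form $yy'-\rho$. Let $\pi_e=yy'+\rho(3-2y-2y')$, which is Rosenberg's penalty [17].

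In both cases $\pi_e$ is a quadratic in the variables of $e$, it satisfies $\pi_e\ge|e|$, and it vanishes when $e$ does. Let $P$ be the sum of all penalties of all pairs.

The total number of variables is $m=O(L^2K^3)=L^{O(1)}$, and we may take $\beta=L^{O(1)}$ in Lemma 4.1. Define
$$f=c+(4\beta)^{L/2-1}P,\qquad\Phi=(4\beta)^{L/2}.\tag{4.2}$$

**Lemma 4.3.** *We have $f\in\mathcal C_r$ and $0\le f\le\Phi$.*

*Proof.* By Lemma 3.1, both $\pi_e$ and $\pi_e-e$ lie in $\mathcal C_0$. Since the errors of the pair $a,b$ sum to $Z_aZ_b$, assumption 1 of Lemma 4.1 holds. Split $[L]$ into $2^r$ groups of size two. For a group $\{a,b\}$,
$$1-Z_a-Z_b+P=|y^a|\,|y^b|+(P-Z_aZ_b)\in\mathcal C_0.$$
Hence $f\in\mathcal C_r$, and in particular $f\ge0$. Finally $\|f\|_1\le\beta+(4\beta)^{L/2-1}\beta\le\Phi$. □

## 5 Linear programs

We use the counting bound of Kaibel and Weltge.

**Lemma 5.1** ([10, proof of Theorem 1]). *Let $\mathcal R$ be a set of pairs $(S,X)$ of disjoint subsets of $[n]$. If $|S\cap X'|\ne1$ for all $(S,X),(S',X')\in\mathcal R$, then $|\mathcal R|\le2^n$.*

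**Theorem 5.2.** *Let $r\ge0$ and $k=\min\{n,3\cdot2^r\}$. Every linear formulation of a set that dominates $r$ rounds has size at least $\sum_{j=1}^k2^{-j}\binom nj$.*

*Proof.* Let the size be $R$, and identify $s$ with its support $X$. By Lemmas 2.4 and 4.2, the matrix $(f_S(X))$, with $|S|\le k$ and $X\subseteq[n]$, is a sum of $R+1$ nonnegative matrices of rank at most one.

The supports of these matrices are rectangles. They cover all disjoint pairs and contain no pair with $|S\cap X|=1$. By Lemma 5.1, each contains at most $2^n$ disjoint pairs. There are $\sum_{j=0}^k\binom nj2^{n-j}$ disjoint pairs in all, so $R+1\ge\sum_{j=0}^k2^{-j}\binom nj$. □

Once $r\ge\log(n/3)$, the bound equals $(3/2)^n-1$.

**Corollary 5.3.** *Fix $r$ and $t<2^r-1$. For all large $n$, the projection of $t$ rounds of $SA_*$ on the metric polytope is not contained in $\mathrm{MET}_r$.*

*Proof.* By definition [18], $t$ rounds of $SA_*$ linearize the products of at most $t+1$ initial constraints. This gives $O(n^{3(t+1)})$ inequalities, whereas Theorem 5.2 requires $\Omega(n^{3\cdot2^r})$. □

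## 6 Semidefinite programs

Let $g\ge0$ be a function on a Boolean cube. A *$\delta$-root* of $g$ is a map $G$ from the cube to a Euclidean space such that
$$\big|\,\|G(z)\|-\sqrt{g(z)}\,\big|\le\delta\qquad\text{for all }z.$$
Its degree is the largest degree of a coordinate. Thus a $0$-root is a representation of $g$ as a sum of squares.

**Lemma 6.1.** *Let $\delta=1/(4\sqrt L)$. The function $f$ of (4.2) has no $\delta$-root of degree less than $L/4$.*

*Proof.* Suppose $G$ is a $\delta$-root of degree $D<L/4$. Let $\mathcal Y$ be the set of $y$ in which at most one block has weight different from one. For $y\in\mathcal Y$, the value $c(y)$ is the weight of the exceptional block, or $1$ if there is none. By (4.1), every token list then has exactly $W$ ones.

*Step 1: removing the bijections.* Let $u$ be any collection of 0-1 lists of length $N$ and weight $W$, one list for each pair $a<b$. A *witness* for $u$ is a collection $p$ of 0-1 matrices of order $N\times W$, one for each pair, with row sums given by $u$ and all column sums equal to one.

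Let $u(y)$ be the token lists of $y\in\mathcal Y$, and let $p$ be a witness for $u(y)$. Setting $\rho$ and $\kappa$ to the partial sums of $p$ gives a Boolean assignment with $P=0$, and so with $f=c(y)$. These partial sums are linear in $p$. Hence on such assignments
$$G=\sum_\mu\mu(p)\,G_\mu(y),\qquad\deg G_\mu\le D-\deg\mu,$$
where $\mu$ ranges over the multilinear monomials in $p$ of degree at most $D$.

Define the positive semidefinite matrix
$$\Gamma_u(\mu,\nu)=\mathbb E_p\,\mu(p)\nu(p),$$
where $p$ is a uniformly random witness for $u$. Let $I(\mu)$ be the set of matrix rows that occur in $\mu$, viewed as positions of $u$. We claim that there are numbers $\gamma(\mu,\nu)$, independent of $u$, with
$$\Gamma_u^{1/2}(\mu,\nu)=\gamma(\mu,\nu)\prod_{i\in I(\mu)\cup I(\nu)}u_i.\tag{6.1}$$

If $u_i=0$ for some $i\in I(\mu)$, then row $\mu$ of $\Gamma_u$ is zero, and so is row $\mu$ of its square root. The same applies to $\nu$. Now suppose that $u$ and $u'$ both equal one throughout $I(\mu)\cup I(\nu)$. All lists have the same weight, so some permutation $\sigma$ of the positions within each list fixes $I(\mu)\cup I(\nu)$ pointwise and sends $u$ to $u'$. The matrix $\Gamma_{u'}$ arises from $\Gamma_u$ by relabelling the monomials by $\sigma$. The same holds for their positive semidefinite square roots, which are unique. As $\sigma$ fixes $\mu$ and $\nu$, the two $(\mu,\nu)$ entries agree. This proves (6.1).

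Now put
$$H(y)=\Big(\sum_\mu\Gamma_{u(y)}^{1/2}(\nu,\mu)\,G_\mu(y)\Big)_\nu .$$
Tokens have degree at most two in $y$. By (6.1), $H$ therefore agrees on $\mathcal Y$ with a polynomial map, each term of which has degree at most
$$2\deg\nu+2\deg\mu+(D-\deg\mu)\le4D<L.$$
Moreover $\|H(y)\|^2=\mathbb E_p\|G\|^2$. It follows that
$$\big|\,\|H(y)\|-\sqrt{c(y)}\,\big|\le\delta\qquad\text{for all }y\in\mathcal Y.\tag{6.2}$$

*Step 2: isolating a block.* Choose the blocks independently and uniformly among the unit vectors, and let $E_a$ denote averaging over block $a$. The $E_a$ are commuting orthogonal projections. Each monomial of $H$ misses some block, so $\prod_a(1-E_a)H=0$. Consequently
$$H=\sum_aE_a\prod_{b<a}(1-E_b)H,$$
and the summands are mutually orthogonal. By (6.2),
$$(1-\delta)^2\le\mathbb E\|H\|^2\le\sum_a\mathbb E\|E_aH\|^2.$$
So there are a block $a$ and a choice of unit vectors in the other blocks for which $\|E_aH\|\ge(1-\delta)/\sqrt L\ge3/(4\sqrt L)$. Fix these choices, and let $v$ be the unit vector in the direction of $E_aH$.

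*Step 3: one variable.* We finish by symmetrization and Markov's inequality, as in [15]. Let $q(t)$ be the average of $\langle v,H\rangle$ over all $y^a$ of weight $t$. Then $q$ is a polynomial of degree less than $L$. All the points averaged lie in $\mathcal Y$ and have $c=t$. Thus
$$|q(t)|\le\sqrt t+\delta\quad(t=0,1,\dots,K),\qquad q(1)\ge\frac3{4\sqrt L}.$$

Let $\Delta=\max_{[0,K]}|q'|$. Then $\Delta\ge q(1)-q(0)\ge1/(2\sqrt L)$. Also $|q|\le2\sqrt K+\Delta/2$ on $[0,K]$. Markov's inequality states that $\Delta\le(2(\deg q)^2/K)\max_{[0,K]}|q|$. Hence
$$\Delta<\frac{2L^2}K\Big(2\sqrt K+\frac\Delta2\Big)\le\frac{4L^2}{\sqrt K}+\frac\Delta2 .$$
This gives $\Delta<8L^2/\sqrt K=1/(2\sqrt L)$, a contradiction. □

Next we pass from degree to psd rank. For $g:\{0,1\}^m\to[0,1]$ and an integer $b$, the *pattern matrix* $M^g_b$ is defined as follows. Its columns are the strings $s\in\{0,1\}^{mb}$, divided into $m$ blocks of length $b$. Its rows are the pairs $(S,w)$, where $S$ selects one coordinate from each block and $w\in\{0,1\}^m$. Its entries are $g(s_S\oplus w)$.

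Lower bounds of this kind are due to Lee, Raghavendra and Steurer [13], and were strengthened by Kothari and Lin [11]. After $f$ is scaled into $[0,1]$, Lemma 6.1 tolerates only an error of $L^{-O(L)}$. The bound of [13] loses too much for this when $r$ grows, and the hypothesis of [11] concerns a noisy version of the function. We therefore prove the version we need in the appendix.

**Lemma 6.2.** *Let $0<\delta\le1$, and let $d\ge1$ and $h\ge2$ be integers. Suppose $g:\{0,1\}^m\to[0,1]$ has no $\delta$-root of degree less than $d$. Put $\tau=4\lceil d\log h\rceil^2$ and $b=\tau h+1$. Then the psd rank of $M_b^g$ is at least*
$$\frac{\delta^2}{4\tau}\Big(\frac hm\Big)^d.$$

**Theorem 6.3.** *There is an absolute constant $C$ such that, for $r\ge1$, every semidefinite formulation of a set that dominates $r$ rounds has size at least $\big(n/(2^r\log n)^C\big)^{2^{r-1}}$.*

*Proof.* Let the size be $R\ge1$, and put $d=L/4=2^{r-1}$. For use in Section 7 we carry a shift $\eta\in[0,1/(64L)]$. Here $\eta=0$ would do.

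We have $|\sqrt{f+\eta}-\sqrt f|\le1/(8\sqrt L)$. By Lemma 6.1, $f+\eta$ has no $1/(8\sqrt L)$-root of degree less than $d$. Thus $g=(f+\eta)/(2\Phi)$ takes values in $[0,1]$ and has no $\delta_0$-root of degree less than $d$, where $\delta_0^2=1/(128L\Phi)$.

Put $h=\lfloor n/(17md^2\log^2n)\rfloor$. If $h<2$, the claimed bound is at most one for a suitable $C$. Otherwise the parameters of Lemma 6.2 satisfy $\tau\le16d^2\log^2n$ and $mb\le n$.

Each row of $M_b^g$ is obtained from $g$ by substituting literals. It therefore lies in $\mathcal C_r$, by Lemma 4.3. Lemmas 2.4 and 6.2 give
$$R+1\ \ge\ \frac1{512\,L\tau}\Big(\frac h{m(4\beta)^2}\Big)^d,$$
where we used $\Phi=(4\beta)^{2d}$. Since $m$ and $\beta$ are $L^{O(1)}$, and $h\ge n/(34md^2\log^2n)$, the theorem follows. □

## 7 MAX-CUT and related bounds

One might hope to save space by matching $LS_*$ only on the objectives of MAX-CUT, that is, on nonnegative edge weights. This does not help.

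**Theorem 7.1.** *Let $n\ge6$ and $n'=\lfloor n/2\rfloor$. Suppose that $Q\supseteq\mathrm{CUT}$ satisfies*
$$\sup_{x\in Q}\omega\cdot x\le(1+\varepsilon)\max_{x\in\mathrm{MET}_r}\omega\cdot x\qquad\text{for all }\omega\ge0.$$

1. *If $\varepsilon=0$, the bound of Theorem 5.2 holds for $Q$ with $n'$ in place of $n$.*
2. *There is an absolute constant $C'$ such that, if $r\ge1$ and $0\le\varepsilon\le2^{-C'r2^r}$, the bound of Theorem 6.3 holds for $Q$ with $n'$ in place of $n$.*

*Proof.* Give each vertex $i\in[n']$ its own twin $i'>n'$. Take a member $g$ of $\mathcal C_r$ in the variables $s_1,\dots,s_{n'}$, and write its affine function as $\theta-\sum\omega_{ij}x_{ij}$. For each pair with $\omega_{ij}<0$, labelled so that $i\ne0$, add the triangle inequality
$$|\omega_{ij}|\,(2-x_{ij}-x_{ii'}-x_{ji'}).$$
The result has the form $\theta'-\omega'\cdot x$ with $\omega'\ge0$, and it is nonnegative on $\mathrm{MET}_r$. It agrees with $g$ on the cuts that separate every $i\in[n']$ from its twin. By hypothesis, $(1+\varepsilon)\theta'-\omega'\cdot x$ is nonnegative on $Q$.

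For $\varepsilon=0$, restricting to these cuts recovers the matrix of Theorem 5.2. This proves part 1.

For part 2, let $g$ be obtained from $f$ by substituting literals. Then $\theta=g(0)\le\Phi$. Each $\omega_{ij}$ is twice a Fourier coefficient of $g$, so $|\omega_{ij}|\le2\Phi$, and at most $(m+1)^2$ of them are nonzero. Hence
$$\theta'\le5(m+1)^2\Phi=2^{O(r2^r)}.$$
For large $C'$ we get $\varepsilon\theta'\le\eta:=1/(64L)$. So $\eta+\theta'-\omega'\cdot x$ is nonnegative on $Q$, and it equals $g+\eta$ on the chosen cuts. The proof of Theorem 6.3 now applies with this $\eta$. □

## 8 Open Problems

For fixed $r$, the exponent for semidefinite programs lies between $2^{r-1}$ and $2^{r+1}$. What is its exact value? Do $O(\log n)$ rounds already require semidefinite programs of size $2^{\Omega(n)}$?

Our inequalities have large coefficients, and the tolerance in Theorem 7.1 shrinks with $r$. How large must a formulation be if it matches $r$ rounds only within a factor $1+\varepsilon$, for a fixed $\varepsilon>0$?

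## A Pattern matrices

We prove Lemma 6.2. Rescaling a factorization is an idea from [4]. The use of matrix entropy together with random restrictions comes from [13].

*Proof.* Put $J=\lceil d\log h\rceil$, so that $\tau=4J^2$. Suppose that
$$g(s_S\oplus w)=\operatorname{tr}(A_{S,w}B(s))$$
is a psd factorization of order $R<\delta^2(h/m)^d/(4\tau)$. In particular $R\le h^d\le2^J$. We construct a $\delta$-root of $g$ of degree less than $d$.

*Rescaling.* The hypothesis implies $g\ne0$. After passing to a subspace, we may assume that the ranges of the $B(s)$ span $\mathbb R^R$. Let $\bar B$ maximize the determinant over the convex hull of the $B(s)$. First order optimality gives $\operatorname{tr}(\bar B^{-1}B(s))\le R$ for all $s$. Also $\operatorname{tr}(A_{S,w}\bar B)\le1$, because $g\le1$. Replace $B(s)$ by $\bar B^{-1/2}B(s)\bar B^{-1/2}/R$, and replace $A_{S,w}$ by $R\bar B^{1/2}A_{S,w}\bar B^{1/2}$. Then
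$$\operatorname{tr}B(s)\le1,\qquad\operatorname{tr}A_{S,w}\le R.$$

*A random decomposition.* Let $T_0=[mb]$. Obtain $T_{j+1}$ from $T_j$ by deleting $h$ uniformly random coordinates from each block, independently across blocks. Since $b=\tau h+1$, the set $S=T_\tau$ has one coordinate in each block. Let $E_j$ denote averaging over the coordinates of $s$ outside $T_j$.

We define functions $B_j$ of $s_{T_j}$ with positive semidefinite values, starting from $B_0=B$. For $0\le j<\tau$ put
$$F_j=B_j^{1/2},\qquad H_j=E_{j+1}F_j,\qquad t_j=\mathbb E_s\operatorname{tr}B_j,$$
and define $t_\tau$ in the same way. Call step $j$ *good* if $\mathbb E_s\|F_j-H_j\|^2\le t_j/2$, and *bad* otherwise. Set
$$B_{j+1}=\begin{cases}E_{j+1}B_j-H_j^2=E_{j+1}\big[(F_j-H_j)^2\big]&\text{if step }j\text{ is good},\\ E_{j+1}B_j&\text{if step }j\text{ is bad}.\end{cases}$$
Every value of every $B_j$ has trace at most one. The mass $t_j$ is at least halved by a good step and is unchanged by a bad step. Telescoping gives
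$$E_\tau B=\sum_{j\text{ good}}E_\tau\big[H_j^2\big]+B_\tau.\tag{A.1}$$

*The remainder is small.* We claim that $t_\tau\le2^{-J}$ for every outcome of the deletions. Suppose not, so that $t_j>2^{-J}$ for all $j$. Let $\mathcal H_j=-\mathbb E_s\operatorname{tr}(B_j\ln B_j)$. All eigenvalues lie in $[0,1]$, so Jensen's inequality gives
$$0\le\mathcal H_j\le t_j\ln(R/t_j).$$

For positive semidefinite $X,Y$ with the range of $X$ contained in that of $Y$,
$$\operatorname{tr}(X\ln X-X\ln Y-X+Y)\ge\|X^{1/2}-Y^{1/2}\|^2.$$
Indeed, expand both sides in eigenbases of $X$ and $Y$. The inequality then reduces to $\alpha\ln(\alpha/\alpha')-\alpha+\alpha'\ge(\sqrt\alpha-\sqrt{\alpha'})^2$, which follows from $\ln z\le z-1$ at $z=\sqrt{\alpha'/\alpha}$.

At a bad step, apply this with $X=B_j$ and $Y=B_{j+1}=E_{j+1}B_j$, and average over $s$. We obtain
$$\mathcal H_{j+1}-\mathcal H_j\ge\mathbb E_s\|F_j-B_{j+1}^{1/2}\|^2\ge\mathbb E_s\|F_j-H_j\|^2>t_j/2.$$
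The middle inequality holds because $H_j$ is the orthogonal projection of $F_j$ onto the functions of $s_{T_{j+1}}$.

The mass is constant along a run of consecutive bad steps. So each run has length less than $2\ln(R\,2^J)\le4J\ln2<3J$. There are fewer than $J$ good steps, and hence at most $J$ runs. It follows that $\tau<J+3J^2\le4J^2$, a contradiction.

*The high degree parts are small.* Let $H_j^{\mathrm{hi}}$ be the part of the Fourier expansion of $H_j$ on the sets $U$ with $|U\cap S|\ge d$. Condition on $T_0,\dots,T_j$, which determine $F_j$, and fix $U\subseteq T_j$.

In each block, the $h$ coordinates deleted next and the final survivor form a random set of size $h+1$. Given this set, the survivor is uniformly distributed in it. So with probability at most $1/(h+1)$, the survivor lies in $U$ while none of those $h$ coordinates does. The blocks are independent, and a union bound gives
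$$\Pr\big[U\subseteq T_{j+1},\ |U\cap S|\ge d\big]\le\binom md(h+1)^{-d}\le(m/h)^d.$$

The function $H_j$ keeps exactly the Fourier coefficients of $F_j$ with $U\subseteq T_{j+1}$, and $\mathbb E_s\|F_j\|^2\le1$. By Parseval's identity, the expectation of $\mathbb E_s\|H_j^{\mathrm{hi}}\|^2$ over the deletions is at most $(m/h)^d$. We may therefore fix an outcome with
$$\sum_{j<\tau}\mathbb E_s\|H_j^{\mathrm{hi}}\|^2\le\tau(m/h)^d.\tag{A.2}$$

*The root.* Write $s=(s_S,s')$. For $z\in\{0,1\}^m$ define
$$G(z)=2^{-mb/2}\Big(A_{S,w}^{1/2}\,H_j(z\oplus w,\,s')\Big)_{j\text{ good},\ w,\ s'}.$$
By (A.1) and the factorization,
$$\|G(z)\|^2=g(z)-\mathbb E_w\operatorname{tr}\big(A_{S,w}B_\tau(z\oplus w)\big).$$
The subtracted term lies between $0$ and $Rt_\tau\le R\,2^{-J}$.

Define $G^{\mathrm{hi}}$ in the same way from the $H_j^{\mathrm{hi}}$. Then $G-G^{\mathrm{hi}}$ has degree less than $d$ in $z$. For each fixed $z$, the string $(z\oplus w,s')$ is uniform when $w$ and $s'$ are uniform. So (A.2) gives $\|G^{\mathrm{hi}}(z)\|^2\le R\tau(m/h)^d$ at every $z$. Since $2^{-J}\le h^{-d}$, we conclude that
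$$\Big|\,\|G(z)-G^{\mathrm{hi}}(z)\|-\sqrt{g(z)}\,\Big|\le\sqrt{R\,2^{-J}}+\sqrt{R\tau(m/h)^d}\le2\sqrt{R\tau(m/h)^d}<\delta.$$
Thus $G-G^{\mathrm{hi}}$ is a $\delta$-root of $g$ of degree less than $d$, contrary to the hypothesis. □
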